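# One Bit of Memory in Model-Free Risk-Sensitive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sigmoidal rule of Delétang et al. (2021) learns the free energy of a Gaussian from prediction errors alone. We determine how far it can be improved. Consider any rule that stores only its estimate and changes it by an arbitrary time-dependent, randomized function of the current error. If the rule converges for unknown mean and variance, at even a logarithmic rate, then at no Gaussian is it asymptotically more accurate than the sigmoidal rule with its best learning rate. The optimal asymptotic variance is explicit and contains the factor $\exp\{\beta^2\mathbf{Var}[X]/8\}$, although the Cramér–Rao bound is polynomial. We then construct a rule that stores one additional bit and is within an absolute constant of the Cramér–Rao bound at every Gaussian.

## 1. Introduction

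Temporal-difference (TD) learning keeps one number per state and corrects it using the latest prediction error. A common way to make it risk-sensitive is to pass that error through a nonlinearity (Mihatsch and Neuneier, 2002; Shen et al., 2014). The resulting agent responds to the variance of its returns without ever representing that variance. We ask what this costs in samples.

The quantity to be learned is the free energy $\beta^{-1}\log\mathbf E[e^{\beta X}]$, where $\beta\ne0$ sets the risk attitude (Howard and Matheson, 1972). Multiplying samples and estimates by $\beta$ reduces both the risk-averse and the risk-seeking case to $\beta=1$, and we use these units throughout. A Gaussian with mean $\mu$ and variance $s$ then has free energy
$$F=\mu+s/2 .$$
In the original units, $s=\beta^2\mathbf{Var}[X]$. The Cramér–Rao bound for estimating $F$ is
$$\mathcal V_{\rm CR}(s)=s+s^2/2,$$
and it is attained asymptotically by tracking the sample mean and the sample variance.

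Delétang et al. (2021) found a rule that tracks neither:
$$v\leftarrow v+2\alpha\,\sigma(\delta)\,\delta,\qquad \delta=x-v,\qquad \sigma(z)=\frac1{1+e^{-z}}. \tag{1}$$
They showed that $F$ is the unique stable zero of its expected update, for every Gaussian. The exponential rule $v\leftarrow v+\alpha(e^\delta-1)$ has the correct zero for non-Gaussian data too (Murray et al., 2022; Udovichenko et al., 2025). On Gaussians, however, its ratio of update variance to squared slope, which governs asymptotic accuracy, is $e^s-1$. One might hope to approach $\mathcal V_{\rm CR}$ with a better nonlinearity, or with one that changes over time.

Existing lower bounds do not decide this. The exponential bounds in entropic reinforcement learning concern environments that are hard for every algorithm (Fei et al., 2020; see also Bahrami et al., 2026), whereas the Gaussian problem is statistically easy. The convolution theorem of Hájek (1970) gives only $\mathcal V_{\rm CR}$. Bounds for estimation with finitely many states (Berg et al., 2024; Wu et al., 2026) do not cover a real-valued estimate.

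The closest earlier work is the theory of estimating functions. In the presence of a nuisance parameter with a complete sufficient statistic, the conditional score is the best unbiased estimating function (Godambe, 1976; Lindsay, 1982). Lemma 1 below is an instance of this principle, and the conditioning behind it was used for $\mu+\lambda s$ by Land (1971). Logistic weights also arise as the optimum in the two-sided free energy estimator of Bennett (1976). These results compare fixed, exactly unbiased updates. A learning rule can be biased at every step, discontinuous, and different at every time. That freedom can matter under memory constraints: time-varying finite-state tests reach zero error in problems where time-invariant ones cannot (Cover, 1969; Hellman and Cover, 1970).

**Contributions.** Let $G$ denote a standard Gaussian variable and define
$$\mathcal V_0(s)=\frac{s\,e^{s/8}}{\mathbf E\big[G^2\operatorname{sech}(\sqrt s\,G/2)\big]}\;\ge\; s\,e^{s/8}. \tag{2}$$
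Theorem 1 shows that $\mathcal V_0(s)$ limits the accuracy of all memoryless rules. It assumes no smoothness, moment, unbiasedness or step-size condition on the updates. It holds at each individual Gaussian, even if the variance is known in advance to lie in an arbitrarily short interval around $s$. Proposition 1 shows that rule (1) attains the bound, including the constant.

Theorem 2 shows that one additional bit reduces the asymptotic variance to $O(\mathcal V_{\rm CR}(s))$, for all $s$ at once and without tuning. The first bit of memory therefore saves a factor exponential in $s$, and it leaves only a constant factor to the Cramér–Rao bound.

## 2. Analysis of Memoryless Rules

Let $x_1,x_2,\dots$ be i.i.d. Gaussian. We label their law by its free energy and variance, $(F,s)$. A *memoryless rule* starts from a constant $v_0$ and sets
$$v_t=v_{t-1}+\psi_t(\delta_t,\omega_t),\qquad \delta_t=x_t-v_{t-1}. \tag{3}$$
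The $\psi_t$ are arbitrary Borel functions, and the sequence of random seeds $(\omega_t)$ is independent of the data. The seeds are *private* if they are also mutually independent. In general they may be shared between steps in any way. The rule *converges at* $(F,s)$ if $v_t\to F$ almost surely under that Gaussian.

**Theorem 1.** *Let $0<s_-<s$. Suppose that a memoryless rule converges at $(F',s')$ for all $F'\in\mathbb R$ and all $s'\in(s_-,s]$. Suppose that at $(F,s)$ one of the following holds:*

*(a) $\sqrt{\log t}\,(v_t-F)\to0$ almost surely;*

*(b) the seeds are private and $\mathbf E\min\{1,|v_t-F|\}=O(t^{-q})$ for some $q>0$.*

*Then, at $(F,s)$ and for every $r>0$,*
$$\limsup_{n\to\infty}\mathbf P\big(\sqrt n\,|v_n-F|\le r\big)\le\mathbf P\big(\sqrt{\mathcal V_0(s)}\,|G|\le r\big). \tag{4}$$
*If the seeds are private, then even without (a) or (b),*
$$\limsup_{n\to\infty}\;n\,\mathbf E(v_n-F)^2\ge\mathcal V_0(s). \tag{5}$$

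We first identify the origin of $\mathcal V_0$ and show that (4) is sharp. The proof of the theorem then looks backward from time $n$ over a window in which the rule does a bounded amount of learning. Convergence at neighbouring variances forces a weighted sum of the updates in this window to be asymptotically unbiased. The noise in that sum cannot be cancelled by the remaining updates.

**The optimal update.** The variable $Z=X-F$ has density
$$p_s(z)=(2\pi s)^{-1/2}e^{-s/8}\,e^{-z/2}\,e^{-z^2/2s}. \tag{6}$$
Write $p=p_s$ and $\mathcal V_0=\mathcal V_0(s)$. Define
$$S(z)=-\frac{p'(z)}{p(z)}=\frac zs+\frac12,\qquad S^*(z)=\frac{2z\,\sigma(z)}s .$$
Expectations and norms of functions are taken at $Z\sim p$.

**Lemma 1.** *We have $\mathbf ES^*=0$ and $\mathbf E[S^*S]=\mathbf E[(S^*)^2]=1/\mathcal V_0$. If $f\in L^2(p)$ satisfies $\int fp_{s'}=0$ for every rational $s'\in(s_-,s)$, then $\mathbf E[f\,(S-S^*)]=0$.*

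*Proof.* We have $2\sigma(z)=e^{z/2}\operatorname{sech}(z/2)=1+\tanh(z/2)$. Hence $S^*p$ is odd, and $S-S^*=\frac12-\frac zs\tanh\frac z2$ is even. It follows that $\mathbf ES^*=0$ and $\mathbf E[(S^*)^2]=\mathbf E[S^*S]=\mathbf E[ZS^*]/s$. By (6), the last quantity is $1/\mathcal V_0$.

For the second claim, consider
$$\tau\mapsto\int_0^\infty\big(f(z)e^{-z/2}+f(-z)e^{z/2}\big)e^{-\tau z^2/2}\,dz .$$
This function is analytic on $\operatorname{Re}\tau>1/s$ and vanishes at each $\tau=1/s'$, so it vanishes identically. By uniqueness of Laplace transforms, $fp$ is odd almost everywhere. It therefore integrates to zero against the even function $S-S^*$. ∎

All our upper bounds use the following form of the classical theorem on the Robbins–Monro procedure (Gladyshev, 1965; Fabian, 1968; Robbins and Siegmund, 1971).

**Lemma 2.** *Let $v_k=v_{k-1}+\frac\alpha kH(v_{k-1},\xi_k)$, with $\alpha>0$ and $\xi_k$ i.i.d. Suppose that $J(v)=\mathbf EH(v,\xi)$ and $Q(v)=\mathbf EH(v,\xi)^2$ are continuous, that $(v-F)J(v)<0$ for $v\neq F$, and that $\mathbf EH(v,\xi)^4\le C(1+v^4)$. Then $v_k\to F$ almost surely. If also $J'(F)=-\lambda$ with $\alpha\lambda\ge1$, then $v_k-F=O(k^{-1/4})$ almost surely, and $\sqrt k(v_k-F)$ converges in law to a centred Gaussian with variance $\alpha^2Q(F)/(2\alpha\lambda-1)$.*

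The almost-sure rate follows from the Robbins–Siegmund theorem applied to $\sqrt k(v_k-F)^2$. Indeed, once $v_{k-1}$ is near $F$, the conditional mean of $(v_k-F)^2$ is at most $(1-1/k)(v_{k-1}-F)^2+C/k^2$.

**Proposition 1.** *Rule (1) with learning rate $\mathcal V_0(s)/(st)$ at time $t$ converges at every Gaussian. At variance $s$ it satisfies (a), and (4) holds with equality.*

*Proof.* Apply Lemma 2 with $H=sS^*(\delta)$. The sign condition is Lemma 1 of Delétang et al. (2021). At variance $s$, our Lemma 1 gives $\lambda=s\,\mathbf E[S^*S]=s/\mathcal V_0$ and $Q(F)=s^2/\mathcal V_0$. Thus $\alpha\lambda=1$ and the limiting variance is $\mathcal V_0$. ∎

**Preliminaries for the lower bound.** The proof of (4) will use convergence only in three places:

- at $(F,s)$;
- at $(F,s')$ for rational $s'\in(s_-,s)$;
- at $(F',s')$ for one fixed $s'\in(s_-,s)$ and Lebesgue-almost every $F'$.

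By Fubini's theorem, these properties and (a) persist for almost every frozen seed sequence. By Fatou's lemma, (4) for the frozen rules implies (4) for the original rule. We may therefore assume that the seeds are private. We drop $\omega_t$ from the notation, and expectations and integrals include the average over it.

We need three Gaussian estimates, each uniform in $|u|\le1$. Direct computation gives, for fixed $s'<s$,
$$\|p''(\cdot+u)/p\|_2\le C, \tag{7}$$
$$p_{s'}(z+u)+|p_{s'}'(z+u)|\le Cp(z). \tag{8}$$
There is also a constant $K$ such that, for $t\ge2$ and $0\le f\le1$,
$$\int f(z)\,|p(z+u)-p(z)|\,dz\le\big(e^{K|u|\sqrt{\log t}}-1\big)\mathbf Ef+t^{-2}. \tag{9}$$
To obtain (9), split the integral where $|z|$ equals a large multiple of $\sqrt{\log t}$. Use the Gaussian tail outside, and $|\log(p(z+u)/p(z))|\le C|u|(1+|z|)$ inside.

Put $u_t=v_t-F$. Given the past, $\delta_t$ has density $p(\cdot+u_{t-1})$. Let $c_t$ be a median of $\psi_t(Z)$.

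**Lemma 3.** *We have $c_t\to0$ and $\sum_t\mathbf P(\psi_t(Z)\ne c_t)=\infty$.*

*Proof.* The increments $\psi_t(\delta_t)$ tend to zero, and the law of $\delta_t$ tends to $p$ in total variation. Hence $\psi_t(Z)\to0$ in probability, so $c_t\to0$.

Suppose the series is finite. Run the rule at a Gaussian $(F',s')$ where it converges, with $s'<s$ fixed. By (8) and the Borel–Cantelli lemma, almost surely $v_t-v_{t-1}=c_t$ for all large $t$. So $\sum_t c_t$ converges, and for some $t$ the law of $v_t$ has an atom at $F'-\sum_{k>t}c_k$. The laws of $v_t$ under different Gaussians are mutually absolutely continuous, so they share one countable set of atoms. Only countably many $F'$ are then possible, a contradiction. ∎

**The window.** Fix $A\ge16$ and $\eta\in(0,\frac12)$. For a horizon $n$, split each update into a small and a big part:
$$\psi_t-c_t=g_t+b_t,\qquad g_t=(\psi_t-c_t)\,\mathbf 1\{|\psi_t-c_t|\le n^{-1/2}\}.$$
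Define the function $\kappa_t=\min\{1,n(\psi_t-c_t)^2\}$ and the deterministic numbers
$$d_t^2=\mathbf E\kappa_t=n\,\mathbf Eg_t^2+\mathbf P(b_t\ne0),\qquad a_t=\mathbf E[g_tS],\qquad \Pi_t=\prod_{k=t+1}^n(1-a_k).$$
The product $\Pi_t$ measures how much of a perturbation at time $t$ survives until time $n$. Let $m=m(n)$ be the largest $k<n$ such that
$$\sum_{k<t\le n}d_t^2\ge A\qquad\text{or}\qquad\Pi_k\le\eta. \tag{10}$$
For fixed $t$, we have $d_t^2\uparrow\mathbf P(\psi_t(Z)\neq c_t)$ as $n\to\infty$. By Lemma 3, $m$ exists for large $n$ and $m\to\infty$.

From now on, sums run over $m<t\le n$ and limits are taken as $n\to\infty$. Constants $C$ may depend on $s,s',A,\eta$, but not on $n$ or $t$. The maximality of $m$, the Cauchy–Schwarz inequality and the bound $|a_t|\le d_t/\sqrt{ns}$ give
$$\sum d_t^2\le A+1,\qquad \sum\frac{d_t}{\sqrt n}\le C,\qquad \sum|a_t|\le C,\qquad \eta<\Pi_t\le C\quad(m<t\le n). \tag{11}$$
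Since $\Pi_t-\Pi_{t-1}=a_t\Pi_t$, the weights $\Pi_t$ have total variation at most $C$, and
$$\sum\Pi_ta_t=1-\Pi_m. \tag{12}$$

The next lemma is the step at which not knowing the variance becomes costly. It replaces $S$ by $S^*$ in (12).

**Lemma 4.** $\sum\Pi_t\,\mathbf E[g_tS^*]=1-\Pi_m+o(1)$.

*Proof.* Fix a rational $s'\in(s_-,s)$ and run the rule at $(F,s')$, keeping $c_t,g_t,b_t$ and $m$ as defined above. Call its errors $u'_t$ and $\delta'_t$. Then $\sup_{t\ge m}|u_t'|\to0$ almost surely, so we may insert the indicators $\mathbf 1\{|u'_{t-1}|\le1\}$ and use (8). Together with (11), this gives three estimates.

1. The expected number of nonzero terms $b_t(\delta'_t)$ is at most $C\sum d_t^2\le C$. Each has size at most $|u'_t-u'_{t-1}|+|c_t|$. Hence $\sum|b_t(\delta'_t)|\to0$ in probability.
2. After subtraction of their conditional means, the terms $g_t(\delta'_t)$ form martingale differences of total variance at most $C/n$.
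3. These conditional means differ from $\int g_tp_{s'}$ by at most $C|u'_{t-1}|d_t/\sqrt n$. The sum of these errors tends to zero.

By Doob's inequality it follows that, uniformly in $m<k\le n$,
$$u'_k-u'_m=\sum_{m<t\le k}\Big(c_t+\int g_tp_{s'}\Big)+o_P(1).$$
The left side tends to zero uniformly in $k$. The partial sums on the right are deterministic, so they also tend to zero uniformly. Define
$$f_n(z)=\sum\Pi_t\big(c_t+\mathbf E_{\omega_t}g_t(z)\big).$$
Summation by parts gives $\int f_np_{s'}\to0$.

By (11), $f_n-\sum\Pi_tc_t$ is bounded in $L^2(p)$. Since $p_{s'}/p$ is bounded and $\int f_np_{s'}\to0$, the constants $\sum\Pi_tc_t$ are bounded too. Thus $(f_n)$ is bounded in $L^2(p)$, and each of its weak limit points satisfies the hypothesis of Lemma 1. Therefore $\mathbf E[f_n(S-S^*)]\to0$. Since $\mathbf ES=\mathbf ES^*=0$, the claim follows from (12). ∎

We now return to the Gaussian $(F,s)$ and express $u_n$ through independent variables.

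**Lemma 5.** *On an extended probability space there are variables $Z_t\sim p$ such that $u_m$ and all the $Z_t,\omega_t$ with $m<t\le n$ are mutually independent and the following holds. With $Y_t=\psi_t(Z_t)-c_t$,*
$$u_n=\Phi(Y)+o_P(n^{-1/2}). \tag{13}$$
*The function $\Phi:\mathbb R^{n-m}\to\mathbb R$ is random only through $u_m$. For a deterministic $\epsilon_m\to0$ and all $y,y'$, it satisfies*
$$\Big|\Phi(y)-\Phi(y')-\sum\Pi_t(y_t-y'_t)\Big|\le C\epsilon_m\max_k\Big|\sum_{m<t\le k}(y_t-y'_t)\Big|. \tag{14}$$

*Proof.* Almost-sure convergence provides a deterministic nonincreasing sequence $\epsilon_t\to0$, with $\epsilon_t\le1$, such that almost surely $|u_t|\le\epsilon_t$ for all large $t$. Under (a), choose it so that $\epsilon_t\sqrt{\log t}\to0$. Set $I_t=\mathbf 1\{|u_{t-1}|\le\epsilon_{t-1}\}$. Then
$$\theta_t:=\mathbf E\big[I_t\big(e^{K|u_{t-1}|\sqrt{\log t}}-1\big)\big]\to0 .$$
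Under (a) this is immediate. Under (b), convexity gives $\theta_t\le e^{K\sqrt{\log t}}\,O(t^{-q})$.

*Construction of $\Phi$.* For $|u|\le\epsilon_m$ let
$$h_t(u)=\int g_t(z)\,[p(z+u)-p(z)]\,dz,$$
and extend $h_t$ continuously to $\mathbb R$ with slope $-a_t$. We have $h_t'(0)=-a_t$. By (7), the function $h_t(u)+a_tu$ is therefore Lipschitz with constant $C\epsilon_md_t/\sqrt n$. Define $\Phi(y)=w_n$, where
$$w_m=u_m,\qquad w_t=w_{t-1}+c_t+h_t(w_{t-1})+y_t .$$

Let $e_t$ be the difference of the trajectories driven by $y$ and $y'$, and let $D$ be the maximum in (14). The Lipschitz constants of the $h_t$ have sum at most $C$, so the discrete Gronwall inequality gives $\max_t|e_t|\le CD$. Consequently
$$e_t=(1-a_t)e_{t-1}+(y_t-y_t')+\rho_t,\qquad\sum|\rho_t|\le C\epsilon_mD .$$
Solving this linear recursion proves (14).

*Coupling.* Given the past, couple $\delta_t$ maximally with a variable $Z_t\sim p$, independently of $\omega_t$. The conditional law of $Z_t$ does not depend on the past, which gives the stated independence. By (9),
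$$\sum\mathbf E\Big[I_t\big(\kappa_t(\delta_t)+\kappa_t(Z_t)\big)\mathbf 1\{\delta_t\ne Z_t\}\Big]\le\sum\big(\theta_td_t^2+t^{-2}\big)\to0. \tag{15}$$
We have $\kappa_t=1$ wherever $b_t\neq0$. So with probability tending to one, $I_t=1$ and $b_t(\delta_t)=b_t(Z_t)$ throughout the window. On this event $u_n=\Phi(Y+\zeta)$, where
$$\zeta_t=I_t\big[g_t(\delta_t)-g_t(Z_t)-h_t(u_{t-1})\big].$$
The $\zeta_t$ are martingale differences. Since $ng_t^2\le\kappa_t$, (15) gives $n\sum\mathbf E\zeta_t^2\to0$. Doob's inequality and (14) now yield (13). ∎

*Proof of Theorem 1.* Apply (14) to $y=Y$ and $y'_t=b_t(Z_t)+\mathbf Eg_t$. By Kolmogorov's maximal inequality and (11), the maximum in (14) is $O_P(n^{-1/2})$. So, up to $o_P(n^{-1/2})$, the error $u_n$ equals $\sum\Pi_tg_t(Z_t)$ plus a function of $u_m$ and the big parts.

For a threshold $\tau\in(0,1]$, let $\pi_t=\mathbf P(\sqrt n|Y_t|>\tau)$. Call $t$ *free* if $\pi_t\le\frac14$ and $\sqrt n|Y_t|\le\tau$, and let $T$ be the set of free times. The expected number of times that are not free is at most $5\sum\pi_t$. Let $\mathcal G$ be the $\sigma$-field generated by $u_m$, $T$ and $(Y_t)_{t\notin T}$. Then
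$$\sqrt n\,u_n=R+\sqrt n\sum_{t\in T}\Pi_tY_t+o_P(1), \tag{16}$$
where $R$ is $\mathcal G$-measurable. Given $\mathcal G$, the $Y_t$ with $t\in T$ are independent, and each has its original law conditioned on $\sqrt n|Y_t|\le\tau$. Write $\mu_t$ and $\nu_t^2$ for the mean and variance of that conditional law.

Put $\Lambda=\sum\mathbf P(b_t\neq0)$. By (10), at least one of the following three cases holds for each large $n$. After passing to subsequences, we may treat them separately. Below, $C_0$ denotes an absolute constant.

*Case 1: $\Lambda\ge\sqrt A$.* We use a Bernoulli decomposition and Sperner's theorem, as in Aizenman et al. (2009). Since $Y_t$ has median zero, it can be generated by drawing a pair $Y_t^-\le0\le Y_t^+$ and selecting one of them with a fair coin. For this, take the quantiles of $Y_t$ at levels $U_t/2$ and $1-U_t/2$, with $U_t$ uniform on $(0,1)$.

Let $M$ count the times with $Y_t^+-Y_t^->n^{-1/2}$. It is a sum of independent indicators with mean at least $\Lambda$, so $\mathbf P(M<\Lambda/2)\le4/\Lambda$. Condition on everything except the $M$ corresponding coins. For large $n$, (11) and (14) show that switching any one of them from $-$ to $+$ raises $\sqrt n\,\Phi$ by at least $\eta/2$.

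The coin patterns with $\sqrt n|\Phi|\le r+1$ therefore form a union of at most $1+4(r+1)/\eta$ antichains. By Sperner's theorem, each antichain has probability at most $M^{-1/2}$. With (13), we obtain
$$\limsup\mathbf P(\sqrt n|u_n|\le r)\le\frac{C_0(r+1)}{\eta A^{1/4}}. \tag{17}$$

*Case 2: $\Lambda<\sqrt A$ and $\sum d_t^2\ge A$.* Take $\tau=1$. We have $\sum n\mathbf Eg_t^2\ge A-\sqrt A\ge3A/4$, and each term is at most one. With probability at least $1-20/\sqrt A$, at most $A/4$ times are not free.

For a free time, the conditional law of $Y_t$ gives mass at least $\frac14$ to each of $(-\infty,0]$ and $[0,\infty)$. Hence $\mu_t^2\le4\nu_t^2$, and so $\mathbf Eg_t^2\le5\nu_t^2$. On the event above, this gives $n\sum_{t\in T}\nu_t^2\ge A/10$.

We use the inequality of Esseen (1968). For independent $X_t$ with independent copies $X_t'$, the probability that $\sum X_t$ lies in a given interval of length $L$ is at most
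$$C_0\Big(\sum\mathbf E\min\{1,(X_t-X'_t)^2/L^2\}\Big)^{-1/2}.$$
Apply it to the sum in (16), given $\mathcal G$, with $L=2(r+1)$. Since $\Pi_t>\eta$ and $\sqrt n|Y_t|\le1$, the term for time $t$ is at least $2\eta^2n\nu_t^2/L^2$. So (17) holds in this case too.

*Case 3: $\Pi_m\le\eta$.* Take $\tau=n^{-1/8}$. Then $\sum\pi_t\le\tau^{-2}\sum d_t^2\le Cn^{1/4}$, and Hölder's inequality gives $\sum\pi_t^{3/4}\le Cn^{7/16}$. When $\pi_t\le\frac14$, splitting the expectation at $\sqrt n|Y_t|=\tau$ gives
$$\mathbf E[g_tS^*]=\mathbf E[(g_t-\mu_t)S^*]\le\nu_t\|S^*\|_2+2n^{-1/2}\|S^*\|_4\,\pi_t^{3/4}.$$
The last terms have sum $O(n^{-1/16})$. There are $O_P(n^{1/4})$ times that are not free, and each has $|\mathbf E[g_tS^*]|\le Cn^{-1/2}$. Lemmas 1 and 4, followed by the Cauchy–Schwarz inequality, now give
$$1-\eta-o_P(1)\le\mathcal V_0^{-1/2}\sum_{t\in T}\Pi_t\nu_t\le\mathcal V_0^{-1/2}\Big(n\sum_{t\in T}\Pi_t^2\nu_t^2\Big)^{1/2}.$$
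Thus, given $\mathcal G$, the sum $\sqrt n\sum_{t\in T}\Pi_tY_t$ has variance at least $(1-\eta)^2\mathcal V_0-o_P(1)$. Its summands are bounded by $C\tau\to0$. By the Berry–Esseen theorem, its conditional distribution function is uniformly within $o_P(1)$ of the Gaussian one with the same mean and variance. Among intervals of a given length, a Gaussian gives the most mass to the one centred at its mean. Hence
$$\limsup\mathbf P(\sqrt n|u_n|\le r)\le\mathbf P\big((1-\eta)\sqrt{\mathcal V_0}\,|G|\le r\big). \tag{18}$$

The left side of (4) is at most the larger of the bounds (17) and (18). Letting $A\to\infty$ and then $\eta\to0$ proves (4).

For (5), we may assume that its left side is finite. Then (b) holds with $q=\frac12$, so (4) applies. Fatou's lemma gives
$$\liminf n\,\mathbf Eu_n^2\ge\int_0^\infty2r\,\mathbf P\big(\sqrt{\mathcal V_0}\,|G|>r\big)\,dr=\mathcal V_0.\qquad∎$$

## 3. Analysis of One-Bit Rules

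A *one-bit rule* also stores a variable $B$ with two possible values. At each step, the increment of $v$ and the new value of $B$ are functions of $t$, $\delta_t$, $\omega_t$ and the old value of $B$.

Two independent observations suffice to identify a variance with a scalar estimate (Casalaina-Martin et al., 2017). Using this directly would require storing a real number between steps. We instead use Stein's identity to obtain updates that depend on the first observation only through a bounded quantity. Such a quantity can be rounded to one bit without bias.

**Theorem 2.**

*(i) For each $s_0>0$ there is a one-bit rule with private seeds that converges at every Gaussian and has the following property. At variance $s_0$, the error $\sqrt n(v_n-F)$ converges in law to a centred Gaussian with variance less than $10\,\mathcal V_{\rm CR}(s_0)$.*

*(ii) There are an absolute constant $C_1$ and a single one-bit rule, with shared seeds, that converges at every Gaussian and has the following property. At every $(F,s)$, the error $\sqrt n(v_n-F)$ converges in law to a centred Gaussian with variance at most $C_1\mathcal V_{\rm CR}(s)$.*

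*Condition (a) holds wherever a limit law is asserted.*

*Proof.* Both rules work in rounds of two samples. In round $k$, the first error $\delta$ is used to draw $B$, and $v$ is left unchanged. The second error $\delta'$ is used in an update $v\leftarrow v+\frac\alpha kH$. Given $v$, the two errors are i.i.d. Gaussian with variance $s$. Lemma 2 applies to the rounds, and its limiting variance doubles when time is counted in samples.

A bar denotes expectation under the law of $\delta$, so that $\bar\delta+s/2=F-v$. For a Lipschitz function $\phi$, and for $y$ equal to $\delta$ plus any constant, Stein's identity reads
$$\overline{y\phi}=\bar y\,\bar\phi+s\,\overline{\phi'}. \tag{19}$$
We set derivatives to zero at kinks.

*(i)* Let $y_1=\delta+s_0/2$ and $y_2=\delta'+s_0/2$. Let $w$ clip its argument to $[-\sqrt{s_0},\sqrt{s_0}]$. Draw $B\in\{\pm(1+\sqrt{s_0}/2)\}$ and update so that
$$\mathbf E[B\mid\delta]=w'(y_1)-\tfrac12w(y_1),\qquad H=B\,y_2+\tfrac12\big[y_2w(y_2)-s_0w'(y_2)\big].$$
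The prescribed mean lies between the two values of $B$, so the draw is possible. By (19), for every Gaussian,
$$J(v)=\bar y\big(\overline{w'}-\tfrac12\bar w\big)+\tfrac12\big[\bar y\,\bar w+(s-s_0)\overline{w'}\big]=\overline{w'}\,(F-v).$$
Here $\overline{w'}>0$ and $|H|\le C(1+|\delta'|)$, so the rule converges by Lemma 2.

At $s=s_0$ and $v=F$, the variable $y_2$ has the law of $\sqrt s\,G$. Thus $\lambda=\mathbf P(|G|<1)>0.68$. The cross term in $\mathbf EH^2$ vanishes by parity, and
$$Q(F)=s\Big(1+\frac{\sqrt s}2\Big)^2+\frac{s^2}4\Big(\mathbf E\big[(G^2-1)^2;|G|<1\big]+\mathbf E\big[G^2;|G|\ge1\big]\Big).$$
The last bracket equals $1+\lambda-\sqrt{2/(\pi e)}<1.2$. Using $\sqrt s\le(1+s)/2$, we get $Q(F)\le1.5s+1.05s^2\le2.1\,\mathcal V_{\rm CR}(s)$. With $\alpha=1/\lambda$, the limiting variance is $2Q(F)/\lambda^2<10\,\mathcal V_{\rm CR}(s)$.

*(ii)* At the fixed point, the error has mean $-s/2$ and standard deviation $\sqrt s$. Its location thus reveals its scale, and we cover the negative axis with tents of matching width. For $j\in\{0,3,4,5,\dots\}$ let
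$$y_j(z)=z+j^2,\qquad\chi_j=\big(1-|y_j|/\ell_j\big)_+,\qquad\ell_0=12,\quad\ell_j=2j\ \ (j\ge3).$$
Each $z$ has $\chi_j(z)>0$ for at most three indices $j$, and for these $\ell_j|y_j(z)|\le12|z|$. To each tent attach four pairs of functions, written here without the index $j$:

| | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $f$ | $(y\chi)'$ | $\ell\chi'$ | $\chi$ | $y\chi/\ell$ |
| $g$ | $z\chi$ | $-zy\chi/\ell$ | $y^2\chi/2$ | $-\ell y\chi/2$ |

Enumerate all these pairs as $(f_i,g_i)$. The preceding bounds give
$$\sum_i|f_i(z)|\le12,\qquad\sum_i|g_i(z)|\le42|z|.$$
In each round take fresh independent uniform signs $\varepsilon_i$, shared by the two steps of that round. As in the sketches of Alon et al. (1999), they cancel cross terms in expectation. Draw $B\in\{\pm12\}$ and update so that
$$\mathbf E[B\mid\delta,\varepsilon]=\sum_i\varepsilon_if_i(\delta),\qquad H=B\sum_i\varepsilon_ig_i(\delta').$$
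Then $J(v)=\sum_i\bar f_i\,\bar g_i$ and $|H|\le504|\delta'|$.

For one tent, put $W_j=\overline{(y\chi)'}\,\bar\chi-\overline{\chi'}\,\overline{y\chi}$. By (19), its first two pairs contribute $\bar\delta\,W_j$ to $J$. Its last two pairs contribute
$$\tfrac12\Big(\bar\chi\,\overline{y^2\chi}-\big(\overline{y\chi}\big)^2\Big)=\tfrac s2W_j .$$
The left side is also $\frac14\mathbf E[(\delta-\delta')^2\chi(\delta)\chi(\delta')]$. Therefore
$$J(v)=(F-v)\sum_jW_j,\qquad W_j=\frac1{2s}\,\mathbf E\big[(\delta-\delta')^2\chi_j(\delta)\chi_j(\delta')\big]>0. \tag{20}$$
The sum is at most $3$ and is continuous in $v$. So the rule converges by Lemma 2, and $\lambda$ is the value of this sum at $v=F$.

It remains to bound $\lambda$ from below, uniformly in $s$. The intervals $[0,6]$ and $[j^2-j,j^2+j]$, $j\ge3$, cover $[0,\infty)$. Choose the index $j$ whose interval contains $s/2$, with $j=0$ for the first interval. Then $|y_j(-s/2)|\le\ell_j/2$ and $\sqrt s\le\ell_j$. Hence $\chi_j\ge\frac14$ within distance $\sqrt s/4$ of $-s/2$. By (20),
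$$\lambda\ge\lambda_0:=\tfrac1{32}\,\mathbf E\big[(G-G')^2;\ |G|,|G'|\le\tfrac14\big]>0,$$
where $G'$ is an independent copy of $G$.

Take $\alpha=1/\lambda_0$. Then $\alpha\lambda\ge1$ at every Gaussian, and $Q(F)\le504^2(s+s^2/4)$. The limiting variance is at most $2(504/\lambda_0)^2\,\mathcal V_{\rm CR}(s)$. ∎

## 4. Additional Properties

**Size of the gap.** Bound the density of $G$ by $(2\pi)^{-1/2}$ in (2) and use $\int_{\mathbb R}x^2\operatorname{sech}x\,dx=\pi^3/4$. This gives
$$\mathcal V_0(s)\ge\frac{s^{5/2}e^{s/8}}{\sqrt2\,\pi^{5/2}},$$
and by dominated convergence the ratio of the two sides tends to one as $s\to\infty$. For small $s$, on the other hand, $\mathcal V_0(s)=\mathcal V_{\rm CR}(s)+O(s^3)$. Memory therefore matters little under weak risk-sensitivity.

When the free energy lies five standard deviations from the mean, $s=100$. Then $\mathcal V_0$ exceeds $10^9$, while the rule of Theorem 2(i) has asymptotic variance below $5.1\times10^4$.

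**TD learning.** Consider a single state with a self-loop, Gaussian rewards and discount $\gamma\in[0,1)$. Its risk-sensitive value is $F/(1-\gamma)$, and the TD error at a value estimate $V$ is $x-(1-\gamma)V$. Any update $V\leftarrow V+\psi_t(\text{TD error})$ is therefore a memoryless rule for $v=(1-\gamma)V$. Both theorems apply, with variances divided by $(1-\gamma)^2$.

**Why every iterate must converge.** A rule whose intermediate estimates are unconstrained can hide the bit in $v$. In round $k$ of Theorem 2(i), it adds $k!\operatorname{sign}B$ to $v$. At the next step it reads $B$ from the sign of the error and removes the offset.

Even with misreadings, $|v_{2k}|=O(k!)$ almost surely. Hence $|x_{2k}-v_{2k-2}|<k!$ for all large $k$, and the readings are eventually correct. The even iterates then follow the one-bit rule, while the odd iterates diverge. So Theorem 1 would fail if convergence were required only at even times.

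**The drift conjecture.** Delétang et al. (2021, eq. 26) conjectured that the expected update $J(v)=2\mathbf E[\sigma(\delta)\delta]$ of rule (1) satisfies $|J(v)|\le2|F-v|$. Proposition 1 does not need this inequality, but it follows from (19). Since $\sigma'=\sigma(1-\sigma)$,
$$J(v)+s\,\mathbf E[\sigma(\delta)\tanh(\delta/2)]=2(F-v)\,\mathbf E\sigma(\delta).$$
The product of $\sigma$ and the density of $\delta$ has ratio $e^{2z(F-v)/s}$ between its values at $z$ and at $-z$. Both terms on the left therefore have the sign of $F-v$. The conjecture follows from $\mathbf E\sigma(\delta)\le1$.

## 5. Discussion

**Summary of contributions.** We have determined the best asymptotic accuracy with which prediction errors alone can drive an estimate to the Gaussian free energy. The optimal variance is $\mathcal V_0(s)$, and the sigmoidal rule attains it. Time-varying nonlinearities, vanishing biases and randomization give no improvement. One additional bit reduces the variance from order $s^{5/2}e^{s/8}$ to order $s^2$ for large $s$.

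**Limitations.** The results are asymptotic in the number of samples, at fixed $s$. Proposition 1 attains the bound in distribution, with a learning rate that depends on $s$, and we do not claim convergence of its second moments. The constant in Theorem 2(ii) is very large, and that rule needs data-independent signs shared by consecutive steps. Theorem 1(a) allows memoryless rules the same resource.

Updates that read $v$ itself lie outside (3). Some such restriction is unavoidable, since a measurable rule could otherwise store the sample moments in the digits of $v$. Finally, the guarantees for the one-bit rules require Gaussian targets, and we have not analysed them in environments with several states.

**Conclusions.** On Gaussian data, the exponential asymptotic variance of the sigmoidal rule cannot be removed by choosing another transformation of the prediction error. It is caused by processing each error in isolation, and carrying one bit from an error to the next removes it.
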